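# THE SECOND-ORDER COST OF SAMPLING IN MINIMAX ESTIMATION OVER BESOV BALLS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Donoho and Johnstone (1999) compared the minimax risk over a wavelet Besov ball from $n$ equispaced noisy samples with the minimax risk in white noise, up to factors $1+o(1)$. We determine how small the $o(1)$ can be. Let $\alpha>1/p$, $2\le p<\infty$, $1<q<\infty$, and let the ball be defined by sufficiently smooth periodized wavelets. Then the sampled-data risk is eventually the larger, and the relative difference has exact order $n^{-2\alpha^2q'/(2\alpha+1)}$, where $q'=q/(q-1)$. The lower bound also holds for $1\le p<2$, $1<q\le2$. For $q=1$ and $2\le p<\infty$, the difference is below any prescribed power of $1/n$ if the wavelets are smooth enough. The bounds for $q>1$ extend to boundary-corrected wavelets under restrictions on $(\alpha,q)$.

The upper bounds come from a theorem on exact least favorable priors: for $2\le p<\infty$ and $q<\infty$, they give superpolynomially small mass to the interior of a truncated Besov ball.

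**Key words and phrases:** Aliasing, Besov spaces, compound decisions, least favorable priors, second-order minimaxity, white noise equivalence.

## 1. Introduction

Consider the regression model
$$\tilde y_i=f(i/n)+\sigma \tilde z_i, \tag{1.1}$$
with independent standard normal errors, and its continuous counterpart
$$Y(dt)=f(t)\,dt+\epsilon W(dt),\qquad t\in[0,1],\quad \epsilon=\sigma/\sqrt n. \tag{1.2}$$
Let $\mathcal F$ be a fixed ball of $B^\alpha_{p,q}$, normed through the coefficients in an orthonormal basis of compactly supported $C^R$ wavelets. Write $\tilde M$ and $M$ for the minimax risk $\inf_{\hat f}\sup_{\mathcal F}E\|\hat f-f\|_{L^2}^2$ in (1.1) and (1.2) respectively.

For $\alpha>1/p$, Donoho and Johnstone (1999), hereafter DJ, proved that $\tilde M\ge M(1+o(1))$. When $p\le q$ they also obtained $\tilde M\le M(1+o(1))$. This leaves open both the sign and the size of $\tilde M-M$. Neither risk is known explicitly, so we shall compare the two directly.

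We work in two settings. The *interval setting* is that of DJ: $i=0,\dots,n$, with the wavelets of Cohen, Daubechies, Jawerth and Vial (1993). In the *periodic setting*, $i=1,\dots,n$ and the wavelets are periodized, so there are no edge effects. Throughout, $p$ and $q$ are finite. For $q>1$ put
$$\rho_n=n^{-2\alpha^2q'/(2\alpha+1)},\qquad q'=q/(q-1).$$

### 1.1. Lower bounds

**Theorem 1.1.** *Let $\alpha>1/p$ and $1<q<\infty$. Suppose that either $2\le p<\infty$, or $1\le p<2$ and $q\le2$. In the interval setting suppose also that $2\alpha^2q'<2\alpha+1$. If $R\ge R_0(\alpha,p,q)$, there is $c>0$ such that*
$$\tilde M\ge M(1+c\rho_n)\quad\text{for all large }n.$$

In this range the $o(1)$ in the lower bound of DJ can therefore be deleted. The $o(1)$ in the reverse inequality cannot be brought below order $\rho_n$ by any empirical wavelet transform, or by any other use of the data.

### 1.2. Upper bounds

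**Theorem 1.2.** *Let $\alpha>1/p$ and $2\le p<\infty$.*

(a) *Let $1<q<\infty$, and in the interval setting let $\alpha q'<1$. If $R\ge R_0(\alpha,p,q)$, then $\tilde M\le M(1+O(\rho_n))$.*

(b) *Let $q=1$ and $K>0$. In the periodic setting, if $R\ge R_0(\alpha,p,K)$, then $\tilde M=M(1+O(n^{-K}))$.*

We do not prove a matching upper bound for $p<2$.

### 1.3. Implications

First, *the exact order of the difference.*

**Corollary 1.3.** *Under the assumptions of Theorem 1.2(a),*
$$\tilde M-M\asymp n^{-2\alpha(1+\alpha q')/(2\alpha+1)}.$$

The index $q$ has no effect on the rate $n^{-2\alpha/(2\alpha+1)}$ of either risk, yet it enters the exponent of their difference.

Second, *the error of noiseless recovery does not measure the cost of sampling.* For $p\ge2$ the squared error of recovery from exact samples has order $n^{-2\alpha}$. The difference in Corollary 1.3 has that order only when $q=2$. It is polynomially larger for $q>2$ and polynomially smaller for $q<2$.

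Third, *inequivalent experiments can have almost identical risks.* For $\alpha<1/2$ the two models are not asymptotically equivalent in Le Cam's sense (compare Brown and Low (1996) and Brown and Zhang (1998)). Theorem 1.2(b) applies nonetheless, provided $1/\alpha<p<\infty$.

### 1.4. Least favorable priors and the boundary

The exponent has a simple explanation. Let $N\asymp n^{1/(2\alpha+1)}$ be the effective dimension, and put $\kappa=(N/n)^\alpha$. A high-frequency component of Besov norm $\eta$ can cancel, on the grid, a fraction of order $\kappa\eta$ of the signal at resolution $N$. It uses up a fraction $\eta^q$ of the norm constraint. The best trade is $\max_\eta(\kappa\eta-\eta^q)\asymp\rho_n$.

For an upper bound, we must show that the part of the constraint spent in this way really lowers the risk in white noise. Let $\Theta_J$ be the unit ball of coefficients truncated at level $J$, let $M_J$ be its white noise minimax risk, and take $N=2^{j_*}$ with $j_*$ an integer.

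**Theorem 1.4.** *Let $\alpha>1/p$, $2\le p<\infty$ and $1\le q<\infty$. There is $c_*>0$ such that the following hold for every $K$, all $n\ge n_0(K)$, and $j_*\le J\le\log_2n$.*

(a) *Every least favorable prior on $\Theta_J$ gives mass at most $n^{-K}$ to $\{\|\theta\|<1\}$.*

(b) *Some white noise estimator with values in $\Theta_J$ satisfies*
$$E|\hat\theta-\theta|^2\le M_J-c_*M(1-\|\theta\|^q)+n^{-K},\qquad\theta\in\Theta_J. \tag{1.3}$$

The small remainder is essential, because the exponent of $\rho_n$ can be arbitrarily large. The theorem depends on high dimension: for one normal mean in a long interval, the least favorable prior lies mostly in the interior (Bickel (1981)).

Earlier comparisons of the two models are at coarser precision. The error terms of DJ involve $q$ only through logarithms. Rohde (2004) and Reiss (2008) bound the Le Cam distance over Sobolev balls with $\alpha>1/2$ by $O(n^{1/2-\alpha})$, which is of larger order than $\rho_n$ and does not give the sign of $\tilde M-M$. DeVore, Nowak, Parhi, Petrova and Siegel (2025) find the sampled-data risk uniformly in $\sigma$, up to constant factors.

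Our proof of Theorem 1.4 uses the permutation-invariant oracle of compound decision theory. Greenshtein and Ritov (2009) and Liang and Han (2025) compare its risk with that of the separable oracle, and Jiang and Zhang (2009) show how to imitate the latter. Lemma 6.1 is a tail version of such results, which we prove directly. We also use the identities of Brown (1971), and the heat-flow relation between entropy and mismatched estimation (Verdú (2010)). The device of adding noise in Section 4 is taken from DJ.

### 1.5. Contents

Section 2 collects facts about wavelets and sampling. Sections 3 and 4 prove the lower and upper bounds, and Section 5 proves the lemmas they use. Section 6 proves Theorem 1.4 and does not depend on Sections 3–5.

## 2. Sequence Space

### 2.1. Notation

By rescaling $\sigma$, we take $\mathcal F$ to have radius one. Write $f=\sum\theta_I\psi_I$, and let $\theta_j$ be the vector of the $d_j$ coefficients at level $j$, where $d_{-1}=1$ and $d_j=2^j$ for $j\ge0$. We identify functions with their coefficients. With $a=\alpha+1/2-1/p$, set
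$$b_j(\theta)=2^{ja}\|\theta_j\|_{\ell^p},\qquad\|\theta\|^q=\sum_jb_j(\theta)^q,\qquad\Theta=\{\|\theta\|\le1\}.$$
The Euclidean norm is $|\cdot|$. Thus
$$|\theta_j|\le C2^{-j\alpha}b_j\quad(p\ge2),\qquad|\theta_j|\le2^{-ja}b_j\quad(p<2). \tag{2.1}$$
Constants $c,C$ may depend on $\alpha,p,q,\sigma$ and the basis. A quantity is *negligible* if it is $O(n^{-K})$ for every $K$.

Model (1.2) amounts to observing $\theta+\epsilon z$, with $z$ standard Gaussian. We write $B(\pi)$ for the Bayes risk of a prior $\pi$. It is known (Donoho and Johnstone (1998)) that
$$M\asymp M_{j_*}\asymp N\epsilon^2\asymp N^{-2\alpha}.$$
Here the lower bound comes from independent random signs at level $j_*$. Also $M_J\uparrow M$, and $\rho_n\asymp\kappa^{q'}$.

Let $V_J$ be the span of the levels up to $J$. A wavelet at level $j$ is supported in a fixed dilate of its dyadic interval, and $|\psi_I^{(m)}|\le C2^{j(m+1/2)}$ for $m\le R$. For large $J$, the space $V_J$ contains the constants and has an orthonormal basis of scaling functions obeying the same bounds.

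We use three standard consequences. The orthogonal projections on $V_J$ are uniformly bounded in every $L^s$, $1\le s\le\infty$. Bernstein's inequality $\|g^{(m)}\|_s\le C2^{Jm}\|g\|_s$ holds on $V_J$ for $m\le R$. The level-$j$ part of $f$ has $L^p$ norm of order $2^{-j\alpha}b_j$.

### 2.2. Sampling and aliases

Fix $0<\vartheta<2\alpha/(2\alpha+1)$ so small that
$$(1-\vartheta)(2\alpha+1)>1+\alpha q'\ \text{ if }q>2,\qquad(1-\vartheta)(2a+1)>2\ \text{ if }p<2. \tag{2.2}$$
This is possible because $q'<2$ in the first case and $a>1/2$ in the second. Put $j_0=\lfloor(1-\vartheta)\log_2n\rfloor$. We take $R>\alpha$ so large that $n^{1-\vartheta R}$ is $o(M\rho_n)$, or $o(Mn^{-K})$ when $q=1$.

Let $\langle f,g\rangle_n=n^{-1}\sum_if(i/n)g(i/n)$, and let $\|\cdot\|_{p,n}$ be the corresponding discrete $L^p$ norm. In the interval setting, call $\psi_I$ an *edge wavelet* if its support contains $0$ or $1$. Each level has boundedly many of these. The periodic setting has none.

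**Lemma 2.1.** *For $J\le j_0$, the Gram matrix $G=(\langle\psi_I,\psi_{I'}\rangle_n)$ of $V_J$ satisfies $-D\preceq G-\mathrm{Id}\preceq D$. Here $D$ is diagonal and, for $I$ at level $j$,*
$$D_I=Cn^{1-\vartheta R}+C\,\frac{2^j\log n}{n}\,1\{\psi_I\text{ is an edge wavelet}\}.$$

**Lemma 2.2.** (a) *Every function $g$ agrees on the grid with a function $v$, depending linearly on $g$, that uses only levels above $\log_2n$ and satisfies $\|v\|\le Cn^\alpha\|g\|_{p,n}$.*

(b) *Let $j_*\le J\le j_0$, and in the interval setting let $\alpha<1$. If $v$ uses only levels above $J$, then for large $n$ its least-squares fit $\bar v\in V_J$ on the grid satisfies $\|\bar v\|_{L^p}\le Cn^{-\alpha}\|v\|$.*

## 3. Sampling Makes Things Harder

We start from a least favorable prior for white noise and hide part of one level behind an alias. The first lemma clears the fine levels to make room for it.

**Lemma 3.1.** *Let $\alpha>1/p$. If $q\le2$, then $M-M_{j_0}$ is negligible. If $q>2$ and $p\ge2$, then $M-M_{j_0}=o(M\rho_n)$.*

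The second lemma says that hiding part of the right level is profitable. We regard $\theta_j$ as a sequence vanishing off level $j$.

**Lemma 3.2.** *Let $\pi$ be a prior on $\Theta_{j_0}$ with $B(\pi)\ge M/2$. There is a level $j$ with $|j-j_*|\le C$ such that, for $0\le t<1$, the Bayes risk for estimating $\theta$ from*
$$w=\theta-t\theta_j+\epsilon z$$
*is at least $B(\pi)+ctM$.*

**Proof of Theorem 1.1.** Let $\pi$ be least favorable on $\Theta_{j_0}$. Since $B$ is concave, we may take $\pi$ invariant under permutations within levels. By Lemma 3.1, Lemma 3.2 applies and provides a level $j$.

Put $\Gamma=(\mathrm{Id}+D)^{-1/2}$. For small $s,t\ge0$, draw $\theta$ from $\pi$ and set
$$\theta'=(1-s)\Gamma\theta+v,$$
where $v$ is the function that Lemma 2.2(a) associates with $-t(1-s)\Gamma\theta_j$. Then
$$\|v\|\le Ctn^\alpha2^{-j\alpha}\le C_1t/\kappa.$$
The two summands of $\theta'$ occupy different levels. Choosing $s=(C_1t/\kappa)^q$ therefore gives $\|\theta'\|^q\le(1-s)^q+s\le1$.

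Let $S$ map $g\in V_{j_0}$ to the vector $n^{-1/2}(g(i/n))_i$, so that $S^*S=G$. The samples of $\theta'$ satisfy
$$n^{-1/2}\tilde y=A(\theta-t\theta_j)+\epsilon\tilde z,\qquad A=(1-s)S\Gamma.$$
By Lemma 2.1, $A$ is a contraction. Hence these data can be generated from $w$, as $Aw$ plus independent Gaussian noise with covariance $\epsilon^2(\mathrm{Id}-AA^*)$.

Let $B_I$ be the Bayes risk for $\theta_I$ given $w$. Counting only the loss at levels up to $j_0$, we get
$$\tilde M\ge(1-s)^2\sum_I(1+D_I)^{-1}B_I.$$
By symmetry, $B_I$ is constant within each level. The average of $D_I$ over any level is at most $\bar D$, where $\bar D=Cn^{1-\vartheta R}$ in the periodic setting and $\bar D=Cn^{1-\vartheta R}+Cn^{-1}\log n$ in the interval setting. Thus
$$\tilde M\ge\bigl(1-2(C_1t/\kappa)^q-\bar D\bigr)(M_{j_0}+ctM). \tag{3.1}$$

Our assumptions give $\bar D=o(\rho_n)$. Take $t=u\kappa^{q'}$ for a constant $u>0$. Then $(t/\kappa)^q=u^q\kappa^{q'}$, and Lemma 3.1 yields
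$$\tilde M/M\ge1+\bigl(cu-2C_1^qu^q-o(1)\bigr)\kappa^{q'}.$$
Since $q>1$, the coefficient is positive for small $u$. ∎

When $q=1$, taking $t=0$ in (3.1) proves the lower half of Theorem 1.2(b).

## 4. Sampling Makes Things Only Slightly Harder

In this section $p\ge2$.

### 4.1. The construction

Take $J=j_0$ if $q>2$. If $q\le2$, take $J=j_*+L_0$, with the constant $L_0$ to be fixed below. Choose $0<\gamma<\alpha$ so small that
$$(\alpha-\gamma)q'>\alpha\ \text{ if }q>1,\qquad(\alpha+\gamma)q'<2\alpha\ \text{ if }q>2. \tag{4.1}$$
Let $\omega_j=c2^{-\gamma|j-j_*|}$, with $c$ small enough that $\sum\omega_j^q\le1/2$. Let $\kappa_j=C(2^j/n)^\alpha$, with $C$ large enough that Lemma 2.2(b) gives $b_j(\bar v)\le\kappa_j\|v\|$.

1. *Preparation.* Let $D_j$ be the largest $D_I$ at level $j$. Put $e_j=(\kappa_j/\omega_j)^{q'}$ if $q>1$, and $e_j=0$ if $q=1$. Set $\lambda_j=(1+D_j)(1+e_j)$.
2. *Fitting.* Compute the least-squares coefficients of the data in $V_J$. Their covariance is $\epsilon^2G^{-1}\preceq\epsilon^2(\mathrm{Id}+2D)$.
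3. *Contraction.* Divide level $j$ by $\lambda_j$. The covariance is now at most $\epsilon^2\mathrm{Id}$.
4. *Inflation.* Add independent Gaussian noise to make the covariance exactly $\epsilon^2\mathrm{Id}$.
5. *Estimation.* Apply the estimator $\hat\theta$ of Theorem 1.4(b), and estimate all higher levels by zero.

Averaging over the added noise gives a nonrandomized estimator with no larger risk.

### 4.2. Risk of the estimator

Write $\theta=u+v$, where $u$ consists of the levels up to $J$, and put $\eta=\|v\|$. Step 4 produces white noise data with mean $w$, where $w_j=(u_j+\bar v_j)/\lambda_j$. For $q>1$, Hölder's inequality gives
$$b_j(u)+\kappa_j\eta\le(1+e_j)^{1/q'}\bigl(b_j(u)^q+\omega_j^q\eta^q\bigr)^{1/q}.$$
For $q=1$ and large $n$, we have $\kappa_j\le\omega_j$ for all $j\le J$. In both cases,
$$\|w\|^q\le\|u\|^q+\eta^q/2\le1-\eta^q/2.$$
By (1.3), up to a negligible term,
$$E|\hat\theta-w|^2\le M-c_*M\eta^q/2. \tag{4.2}$$

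We now pass from $w$ to $u$. We have $w_j-u_j=\bar v_j/\lambda_j-h_j$, where
$$h_j=(1-\lambda_j^{-1})u_j,\qquad|h_j|\le C\min(1,D_j+e_j)2^{-j\alpha}.$$
Put
$$A_1=\sum_{j\le j_*}|h_j|,\qquad A_2=\sum_{j_*<j\le J}2^{-j\alpha}|h_j|.$$
Since $\hat\theta$ and $w$ lie in $\Theta_J$, we have $|\hat\theta_j-w_j|\le C2^{-j\alpha}$. Expanding the square gives
$$E|\hat\theta-u|^2\le E|\hat\theta-w|^2+C\bigl\{\sqrt M(|\bar v|+A_1)+|\bar v|^2+A_1^2+A_2\bigr\}. \tag{4.3}$$
By Lemma 2.2(b), $|\bar v|\le\|\bar v\|_{L^p}\le C\sqrt M\kappa\eta$.

Suppose first that $q>1$. Then
$$e_j\le C\rho_n2^{q'\{\alpha(j-j_*)+\gamma|j-j_*|\}}.$$
By (4.1), the $e_j$ contribute $O(\sqrt M\rho_n)$ to $A_1$ and $O(M\rho_n)$ to $A_2$. When $q\le2$, the second bound holds because $A_2$ has only $L_0$ terms.

The term $n^{1-\vartheta R}$ in $D_j$ contributes $o(M\rho_n)$ to (4.3). In the interval setting, where $\alpha<1$, the edge terms contribute at most $CM(N/n)\log^2n$, plus $CM\kappa^2\log^2n$ if $q>2$. The first is $o(M\rho_n)$ because $\alpha q'<1$, and the second because $q'<2$.

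Finally, $|v|^2\le C2^{-2J\alpha}\eta^2$. For $q>2$ this is $o(M\rho_n)$, by (2.2). For $q\le2$ it is at most $c_*M\eta^q/4$ once $L_0$ is large; this choice is possible because $c_*$ does not depend on $J$. Altogether,
$$E|\hat\theta-\theta|^2\le M\{1+C\kappa\eta-c_*\eta^q/4+C\rho_n\}.$$
The maximum over $\eta\ge0$ is $M(1+O(\rho_n))$, which proves part (a).

For $q=1$ all the $e_j$ vanish, and the same bound holds with $n^{-K}$ in place of $\rho_n$. Since $C\kappa\le c_*/4$ eventually, part (b) follows. ∎

## 5. Proofs of Lemmas

### 5.1. Proof of Lemma 2.1

Let $\mathcal E(g)=|n^{-1}\sum_ig(i/n)-\int g|$. For any $g\in C^1[0,1]$,
$$\mathcal E(g)\le n^{-1}(2\|g'\|_1+\|g\|_1). \tag{5.1}$$
In the periodic setting the Euler–Maclaurin formula gives
$$\mathcal E(g)\le Cn^{-R}\|g^{(R)}\|_1. \tag{5.2}$$
This also holds in the interval setting if $g$ vanishes near both endpoints.

Unless both wavelets are edge wavelets, (5.2) bounds the corresponding entry of $G-\mathrm{Id}$ by $Cn^{-\vartheta R}$. These entries form a matrix of norm at most $Cn^{1-\vartheta R}$. For two edge wavelets at levels $j,k$, (5.1) gives the bound $C2^{(j+k)/2}/n$, as in Lemma 5.1 of DJ. There are $O(\log n)$ edge wavelets, so Cauchy–Schwarz completes the proof. ∎

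### 5.2. Proof of Lemma 2.2

*Part (a).* Let $P_m(t,s)$ be the projection kernel of $V_m$. Then $P_m(t,t)\le C2^m$. The function $P_m(t,\cdot)$ has integral one and support of length $O(2^{-m})$, so Cauchy–Schwarz gives $P_m(t,t)\ge c2^m$.

For a large constant $L$, it follows that $P_{m+L}(t,t)-P_m(t,t)\ge2^m$. Hence for every $t$, some wavelet at a level in $(m,m+L]$ has $|\psi_I(t)|\ge c2^{m/2}$.

Take $2^m\asymp n$, with $2^m\ge n$, so large that the support of each of these wavelets contains at most one grid point. Choose such a wavelet $\psi_{I(i)}$ for each $t=i/n$, and put
$$v=\sum_i\frac{g(i/n)}{\psi_{I(i)}(i/n)}\,\psi_{I(i)}.$$
This interpolates $g$, and $\|v\|\le Cn^{a-1/2+1/p}\|g\|_{p,n}=Cn^\alpha\|g\|_{p,n}$.

*Part (b).* Put $r=R$ in the periodic setting and $r=1$ in the interval setting, so that $r>\alpha$. Let $p'$ be conjugate to $p$. By (5.1), (5.2) and Bernstein's inequality,
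$$|\langle f,g\rangle_n-\langle f,g\rangle|\le C(2^k/n)^r\|f\|_p\|g\|_{p'},\qquad f,g\in V_k. \tag{5.3}$$
Let $g\in V_J$ have $\|g\|_{p'}\le1$. Expansion in scaling functions shows that $\|g\|_{p',n}\le C$.

For $J<k\le\log_2n$, orthogonality and (5.3) give
$$|\langle v_k,g\rangle_n|\le C(2^k/n)^r2^{-k\alpha}\|v\|.$$
For $k>\log_2n$, each wavelet meets boundedly many grid points, and so
$$|\langle v_k,g\rangle_n|\le C\|v_k\|_{p,n}\le Cn^{-1/p}2^{-k(\alpha-1/p)}\|v\|.$$
Summing the two geometric series,
$$|\langle\bar v,g\rangle_n|=|\langle v,g\rangle_n|\le Cn^{-\alpha}\|v\|.$$
Duality and (5.3) now give $\|\bar v\|_p\le Cn^{-\alpha}\|v\|+Cn^{-\vartheta}\|\bar v\|_p$, which proves the claim. ∎

### 5.3. Proof of Lemma 3.1

For $q>2$ and $p\ge2$, use $M-M_{j_0}\le C2^{-2\alpha j_0}$ and (2.2).

For $q\le2\le p$, use the estimator (1.3) with $J=j_0$. If the levels above $j_0$ have norm $\eta$, its risk is at most $M_{j_0}-c_*M\eta^q+C2^{-2\alpha j_0}\eta^2$, up to a negligible term. For large $n$ this is at most $M_{j_0}$.

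It remains to treat $p<2$, $q\le2$. Take a prior $\pi$ on $\Theta$ with $B(\pi)\ge M-e^{-n}$, and put $T_j=E\sum_{k>j}|\theta_k|^2$. Fix $L$, and let $j_0-L\le j\le j_0$. Let $u$ consist of the levels up to $j$, with data $y_u$ and Bayes risk $B_u$. Then
$$B_u\ge M-e^{-n}-T_j. \tag{5.4}$$

Replace all levels above $j$ by a single coefficient at level $j+1$, with uniformly random position and sign, and magnitude $\mu=2^{-(j+1)a}\|\theta-u\|$. This preserves $\|\theta\|$. Since $q\le2$ and $4^a>2$, (2.1) gives
$$E\mu^2\ge T_j+T_{j+1}. \tag{5.5}$$
Put $\zeta=n^22^{-j(2a+1)}$. By (2.2), $\zeta\le n^{-c}$ for large $n$, with $c$ independent of $L$. Also $\mu^2/\epsilon^2\le C\zeta$.

Even if its magnitude and position are revealed, the new coefficient has Bayes risk at least $(1-C\zeta)E\mu^2$. This follows from $\tanh^2x\le x^2$.

Next we bound what the new level reveals about $u$. Given $\mu$, let $\Lambda_\mu$ be the likelihood ratio of its data against pure noise, and let $E_0$ denote expectation under pure noise. Then
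$$\Lambda_\mu\ge e^{-\mu^2/2\epsilon^2}\ge\tfrac12,\qquad E_0(\Lambda_\mu-1)^2=\frac{\cosh(\mu^2/\epsilon^2)-1}{2^{j+1}}\le C\zeta\mu^2.$$
With $\bar u=E(u\mid y_u)$, observing this level changes the posterior mean of $u$ by
$$\frac{E\{(u-\bar u)(\Lambda_\mu-1)\mid y_u\}}{E(\Lambda_\mu\mid y_u)},$$
where the argument of $\Lambda_\mu$ is held fixed. Since $|u|\le C$, the mean square of this change is at most $C\zeta E\mu^2$.

The new prior therefore shows that $M\ge B_u+(1-C\zeta)E\mu^2$. With (5.4) and (5.5), this gives
$$T_{j+1}\le Cn^{-c}T_j+2e^{-n}.$$
After $L$ iterations, $T_{j_0}=O(n^{-cL})$. Since $L$ is arbitrary, (5.4) with $j=j_0$ completes the proof. ∎

### 5.4. Proof of Lemma 3.2

Let $B_j$ be the Bayes risk at level $j$. We claim that
$$B_j\le CM2^{-c|j-j_*|}.$$
For $j\le j_*$, use $B_j\le d_j\epsilon^2$. For $j>j_*$ and $p\ge2$, use (2.1).

For $j>j_*$ and $p<2$, recall that soft thresholding of $N(\mu,1)$ at $\lambda$ has risk at most $e^{-\lambda^2/2}+\min(\mu^2,1+\lambda^2)$ (see Donoho and Johnstone (1994)). With $x=2^{j-j_*}$ and $\lambda^2=4\log x$, this gives
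$$B_j\le CMx\{x^{-2}+(1+4\log x)x^{-p(\alpha+1/2)}\}.$$
The claim follows because $p(\alpha+1/2)>1$. Hence some level with $|j-j_*|\le C$ has $B_j\ge cM$.

We finish with a standard comparison of noise levels (compare Guo, Wu, Shamai and Verdú (2011)). The original data are equivalent to $w$ together with a further Gaussian observation of $\theta_j$, with independent noise and precision
$$h=\{1-(1-t)^2\}/\epsilon^2\ge t/\epsilon^2.$$
In particular, no level is easier to estimate from $w$ alone. Let $\Sigma=\operatorname{Cov}(\theta_j\mid w)$ and $B_j'=E\operatorname{tr}\Sigma$. The best affine use of the further observation, followed by Jensen's inequality, gives
$$B_j\le E\operatorname{tr}\Sigma(\mathrm{Id}+h\Sigma)^{-1}\le\frac{B_j'}{1+hB_j'/d_j}.$$
Thus $B_j'-B_j\ge hB_j^2/d_j\ge ctM$. ∎

## 6. Least Favorable Priors Avoid the Interior

We prove Theorem 1.4 by comparing two bounds on the Laplacian of the risk function. It must be small at an interior maximum. Its average must be large over any suitable set whose prior mass is not negligible.

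Divide by $\epsilon$, so that $y=x+z$ with $x\in T=\Theta_J/\epsilon$. Write $b_j$ for $b_j(\epsilon x)$, and put $\nu(x)=\sum b_j^q$. Let $\ell=\log n$, and let $\Delta_j$ be the Laplacian in the coordinates of level $j$.

Put $\beta=\min(1/2,1/(10\alpha))$. Call level $k$ *coarse* if $2^k\le N^{1-\beta}$, and *fine* otherwise. By (2.1),
$$|x_k|^2\le CN2^{-2\alpha(k-j_*)}b_k^2. \tag{6.1}$$
In particular, $|x_k|^2\le CN^{6/5}$ at fine levels, and $|x|^2\le Cn$.

Let $\pi$ be a prior on $T$ that is invariant under permutations within levels, and let $\delta$ be its posterior mean. Let $\mathcal R(x)$ be the risk of $\delta$ and $\mathcal R_k(x)$ its part at level $k$. A subscript $F$ denotes restriction to the fine levels.

Let $\delta^x$ be the posterior mean for the uniform prior on the orbit of $x$. Under this prior the levels are independent. Define
$$\varrho(x)=E_x|\delta_F-\delta^x_F|^2.$$
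Both rules are equivariant. Hence $\mathcal R_F(x)$ equals $\varrho(x)$ plus the fine-level Bayes risk of the orbit prior, and so
$$\mathcal R_F(x)\le\varrho(x)+\sum_k\min(d_k,|x_k|^2). \tag{6.2}$$
The following three lemmas hold uniformly in $\pi$ and $J$.

**Lemma 6.1.** *The probability $\pi\{\varrho(x)>N^{9/20}\}$ is negligible.*

**Lemma 6.2.** *For each $L$ there is $c_L>0$ such that, for large $n$, the conditions $x\in T$, $|j-j_*|\le L$ and $\varrho(x)\le N^{9/20}$ imply $\Delta_j\mathcal R_F(x)\ge c_LN$.*

**Lemma 6.3.** *If $k\ne j$ and $\pi(A)=\tau>0$, then*
$$E_\pi(\Delta_j\mathcal R_k\mid A)\ge-C\sqrt{d_jd_k}\,\{1+\log(1/\tau)\}.$$

### 6.1. Proof of Theorem 1.4

1°. For a small $c_0\ge0$, put $P(x)=c_0N(1-\nu(x))$. The functional $B(\pi)+E_\pi P$ is concave and weakly continuous, so it has an invariant maximizer $\pi$. Call the maximum $V$. Mixing $\pi$ with a point mass whose weight tends to zero shows that
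$$\mathcal R(x)+P(x)\le V,\qquad x\in T. \tag{6.3}$$
The left side has $\pi$-average $V$, so equality holds on the support of $\pi$. Also $V\ge M_{j_*}/\epsilon^2\ge4c_1N$ for some $c_1>0$. We require $c_0\le c_1$, so that $\mathcal R\ge3c_1N$ on the support.

2°. We have $\delta-x=z-E(z\mid y)$. By Jensen's inequality, the $m$th moment under $\pi$ of the total coarse-level risk is therefore at most $C_mN^{(1-\beta)m}$. That risk thus exceeds $c_1N$ with negligible probability. By Lemma 6.1 and (6.2), outside a set of negligible mass,
$$\sum_k\min(d_k,|x_k|^2)\ge c_1N.$$
By (6.1), this forces $b_j\ge c_2$ for some $j$ with $|j-j_*|\le L$. The constants $c_2>0$ and $L$ do not depend on $c_0$. Apart from negligible mass, the interior is therefore covered by the sets
$$A_j=\{\nu<1,\ b_j\ge c_2,\ \varrho\le N^{9/20}\},\qquad|j-j_*|\le L.$$

3°. For $p\ge2$, the function $\|\xi\|_p^q$ is $C^2$ on $\mathbb R^d\setminus\{0\}$, and
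$$\Delta\|\xi\|_p^q=q(p-1)\|\xi\|_p^{q-p}\sum_i|\xi_i|^{p-2}+q(q-p)\|\xi\|_p^{q-2p}\sum_i|\xi_i|^{2p-2}\le Cd^{2/p}\|\xi\|_p^{q-2}.$$
On $A_j$ this gives
$$\Delta_j\nu\le C\epsilon^22^{j(2\alpha+1)}b_j^{q-2}\le C_2.$$
A support point in $A_j$ is an interior maximum of $\mathcal R+P$. At such a point, therefore,
$$\Delta_j\mathcal R\le c_0C_2N. \tag{6.4}$$

4°. Suppose that $\pi(A_j)\ge n^{-K}$. Apply Lemma 6.2 to the fine levels and Lemma 6.3 to each coarse level. This gives
$$E_\pi(\Delta_j\mathcal R\mid A_j)\ge c_LN-C(1+K\ell)N^{1-\beta/2}.$$
If $c_0\le c_L/(2C_2)$, this contradicts (6.4) for large $n$. Hence $\pi\{\nu<1\}$ is negligible.

Taking $c_0=0$ proves (a), since symmetrizing a least favorable prior does not change its interior mass. For a fixed admissible $c_0>0$, we have
$$V\le M_J/\epsilon^2+c_0N\pi\{\nu<1\}.$$
Inserting this in (6.3) proves (b). The posterior mean takes its values in $T$ by convexity. ∎

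### 6.2. Proof of Lemma 6.1

Consider one fine level and drop its index. Thus $x\in\mathbb R^d$, $d\le n$, and $|x|^2\le H^3$, where $H=CN^{2/5}$. Let $\phi$ be the standard normal density, and put
$$f_x(t)=\sum_i\phi(t-x_i),\qquad s^x(y)=\bigl(f_x'(y_i)/f_x(y_i)\bigr)_{i\le d}.$$
Call $y$ *typical for $x$* if

(i) $\max_i|y_i-x_i|\le\ell$;

(ii) $\bigl|\#\{i:y_i\in U\}-\int_Uf_x\bigr|\le\ell^2(1+\int_Uf_x)^{1/2}$ for every interval $U$;

(iii) $|\delta^x(y)-y-s^x(y)|\le4\sqrt H\ell^3$.

*Atypical data have negligible probability.* For (i) this is clear. For (ii), divide the line into $d$ intervals of $f_x$-mass one. Apply Bernstein's inequality to the $O(d^2)$ unions of consecutive intervals, and bracket an arbitrary interval between two such unions.

For (iii), we divide the indices into groups. Those with $|x_i|\le n^{-1/2}$ form one group. The others are grouped by the sign of $x_i$ and the integer part of $\log|x_i|/\log(1+1/H)$. There are at most $CH\ell$ groups, and
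$$\sum_{\text{groups}}(\text{size})\times(\text{diameter of values})^2\le4+|x|^2/H^2\le H+4.$$

Draw $d$ indices independently and uniformly, and let $\xi$ be the vector of the corresponding entries of $x$. Let $\mathcal A$ be the event that each group is drawn as many times as its size. This is the most likely vector of group counts, so $\Pr(\mathcal A)\ge e^{-CH\ell^2}$.

On $\mathcal A$, distribute the members of each group at random among the positions where that group was drawn. This produces a uniformly random permutation $X$ of $x$, with $|X-\xi|^2\le H+4$.

Let $\Pi$ clip each coordinate to $[-3\ell,3\ell]$. In the unconditioned model $y=\xi+z$, put $\bar z(y)=E\{\Pi(y-\xi)\mid y\}$. The coordinates of $\xi$ are independent given $y$. For any measurable $u(y)$ with $|u|\le1$, Hoeffding's inequality gives
$$\Pr\{\langle u(y),\Pi(y-\xi)-\bar z(y)\rangle>\sqrt H\ell^3\}\le e^{-H\ell^4/18}.$$
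Now condition on $\mathcal A$ and change the data to $y=X+z$. By Cauchy–Schwarz applied to the Gaussian likelihood ratio, the same event has probability at most
$$e^{(H+4)/2}\{e^{-H\ell^4/18}/\Pr(\mathcal A)\}^{1/2},$$
which is negligible. When $\max|z_i|\le\ell$, we have $|z-\Pi(y-\xi)|\le|X-\xi|$. So in the model $y=X+z$, the quantity
$$E\bigl(\langle u(y),z-\bar z(y)\rangle-2\sqrt H\ell^3\bigr)_+$$
is negligible.

Choose $u$ to be the unit vector along $E(z\mid y)-\bar z=y-\delta^x-\bar z$. Jensen's and Markov's inequalities show that $|y-\delta^x-\bar z|\le3\sqrt H\ell^3$, except with negligible probability. This event is permutation invariant, so it has the same probability when $y=x+z$. Finally, under (i),
$$|\bar z_i+s_i^x|\le3n\ell\,\phi(3\ell)/\phi(\ell),$$
which is negligible. This establishes (iii).

*Two parameters with the same typical data have close oracles.* Let $y$ be typical for both $x$ and $x'$. Fix $i$, and put
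$$U=[y_i-1/\ell,\ y_i+1/\ell],\qquad W=1+f_x(y_i)+f_{x'}(y_i).$$
By (i), $f_x\ge\phi(\ell+1)$ on $U$. Separating the terms of $f_x$ centered within $3\ell$ of the argument from the rest, we get $|f_x^{(m)}|\le C_m\ell^mf_x$ on $U$. In particular, $f_x$ varies by a bounded factor on $U$. The same holds for $f_{x'}$.

For $|s|\le1$, put
$$g(s)=\int_{y_i}^{y_i+s/\ell}(f_x-f_{x'}).$$
By (ii), $\|g\|_\infty\le C\ell^2\sqrt W$. Also $\|g^{(m)}\|_\infty\le C_mW$. For $r=1,2$ and $m>2$, we use the Landau–Kolmogorov inequality on $[-1,1]$:
$$\|g^{(r)}\|_\infty\le C_m\bigl(\|g\|_\infty+\|g\|_\infty^{1-r/m}\|g^{(m)}\|_\infty^{r/m}\bigr).$$
At the point $y_i$ it gives
$$\ell|f_x-f_{x'}|+|f_x'-f_{x'}'|\le C_m\ell^4W^{1/2+1/m}.$$
If the larger of $f_x(y_i)$ and $f_{x'}(y_i)$ is at least one, divide by it and use $|s_i^x|,|s_i^{x'}|\le C\ell$. Otherwise $W\le3$, and the latter bounds suffice. In both cases,
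$$|s_i^x-s_i^{x'}|^2\le C_m\ell^8n^{2/m}/W.$$

By (ii), $U$ contains at most $C\ell^2W$ observations. So the observations in any interval of length $1/\ell$ contribute at most $C_m\ell^{10}n^{2/m}$ to $|s^x-s^{x'}|^2$. Since $|x|^2\le H^3$, the entries of $x$ occupy at most $CH$ of the intervals $[k,k+1)$. By (i), the observations are covered by $CH\ell^2$ intervals of length $1/\ell$. With (iii), we conclude that
$$|\delta^x(y)-\delta^{x'}(y)|^2\le C_mH\ell^{12}n^{2/m}. \tag{6.5}$$

*Conclusion.* Fix $m$ so large that the sum of (6.5) over the fine levels is eventually at most $N^{9/20}-1$. Draw $(x,y)$ from the model with prior $\pi$, and draw $x'$ from the posterior, conditionally independently of $x$. By invariance of $\pi$, $\delta(y)=E\{\delta^{x'}(y)\mid y\}$. Hence
$$\varrho(x)\le N^{9/20}-1+Cn\Pr\{y\text{ is atypical for }x\text{ or }x'\text{ at some fine level}\mid x\}.$$
The pairs $(x,y)$ and $(x',y)$ have the same law, so the last term has negligible mean. Markov's inequality completes the proof. ∎

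### 6.3. Proof of Lemma 6.2

Let $X$ be uniform on the orbit of $x$. Form $X_s$ by adding independent $N(0,s)$ noise to each coordinate of level $j$. Let $m_s$ be the density of $y=X_s+z$, and let $\delta_s=y+\nabla\log m_s$ be the posterior mean. Then
$$E\mathcal R_F(X_s)=B_F(s)+\int|\delta_F-(\delta_s)_F|^2m_s, \tag{6.6}$$
where $B_F(s)$ is the fine-level Bayes risk. By invariance, the left side has derivative $\frac12\Delta_j\mathcal R_F(x)$ at $s=0$. Here and in Section 6.4, the Gaussian tails justify differentiation under the integral and integration by parts.

Put $d=d_j$, $\chi=|z_j|^2-d$ and $\Sigma=\operatorname{Cov}(X_j\mid y)$. Only the level-$j$ part of $B_F$ depends on $s$. By Brown's identity it equals
$$B_j(s)=d-\int|\nabla_jm_s|^2/m_s.$$
Since $\partial_sm_s=\frac12\Delta_jm_s$, integration by parts gives, with the Hilbert–Schmidt norm,
$$B_j'(0)=E\|\nabla_j^2\log m_0\|_{HS}^2=E\|\mathrm{Id}-\Sigma\|_{HS}^2=:Q.$$
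Linear shrinkage shows that $B_j(0)\le d|x_j|^2/(d+|x_j|^2)$. Therefore, by (6.1),
$$Q\ge\frac{(d-B_j(0))^2}{d}\ge\frac{d^3}{(d+|x_j|^2)^2}\ge c_LN.$$

At $s=0$ we have $\partial_s\log m_s=\frac12E(\chi\mid y)$, which depends only on $y_j$. Thus $\partial_s\delta_s$ is supported on level $j$, where it equals $E(z_j\mid y)+\frac12\operatorname{Cov}(X_j,\chi\mid y)$. With $g=\delta_F-\delta_F^x$, differentiating (6.6) gives
$$\tfrac12\Delta_j\mathcal R_F(x)=Q+\tfrac12E(|g|^2\chi)-2E\langle g_j,z_j\rangle-E\langle g_j,\operatorname{Cov}(X_j,\chi\mid y)\rangle.$$

We have $E|g|^2=\varrho(x)$ and $|g|^2\le Cn$, while $\Pr(|\chi|>\ell^2\sqrt d)$ is negligible. So the second term is $O(\ell^2\sqrt d\,\varrho+1)$. The third is $O(\sqrt{d\varrho})$. By Hölder's inequality, the fourth is at most
$$\sqrt\varrho\,(E\|\Sigma\|_{op}^2)^{1/4}(E\chi^4)^{1/4}\le C\sqrt{d\varrho}\,(1+Q)^{1/4}$$
in absolute value. Since $d\asymp N$, $\varrho\le N^{9/20}$ and $Q\ge c_LN$, all three are $o(Q)$. Hence $\Delta_j\mathcal R_F(x)\ge Q$ for large $n$. ∎

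### 6.4. Proof of Lemma 6.3

Now draw $X$ from $\pi(\cdot\mid A)$, and define $X_s$ and $m_s$ as before. Write $E_A$ for expectation in this model at $s=0$. Let $m$ be the density of the data under $\pi$, so that $m_0\le m/\tau$. Then
$$E\mathcal R_k(X_s)=B_k(s)+I(s),\qquad I(s)=\int m_s\,|\nabla_k\log(m_s/m)|^2.$$
The Bayes risk $B_k(s)$ is nondecreasing, because noise added at level $j$ cannot help in estimating level $k$. It therefore suffices to bound $|I'(0)|$.

Integration by parts gives
$$I(s)=-\int(\Delta_km_s)\log(m_s/m)+\int m_s\,\frac{\Delta_km}{m}.$$
Put $\chi_k=|z_k|^2-d_k$. Using $\partial_sm_s=\frac12\Delta_jm_s$ and $j\ne k$, we obtain
$$2I'(0)=-E_A\{\chi_j\chi_k\log(m_0/m)\}-E_A\{\chi_jE_A(\chi_k\mid y)\}+E_A\{\chi_jE_\pi(\chi_k\mid y)\}. \tag{6.7}$$

The variables $\chi_j$ and $\chi_k$ are independent, and $\|\chi_k\|_r\le Cr\sqrt{d_k}$ for $r\ge2$. We have $m_0/m\le1/\tau$ and $\Pr_A(m_0/m<e^{-u})\le e^{-u}$, so
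$$E_A\log^2(m_0/m)\le2+\log^2(1/\tau).$$
Finally, with $r=2+\log(1/\tau)$,
$$\|E_\pi(\chi_k\mid y)\|_{L^2(m_0)}\le\tau^{-1/r}\|\chi_k\|_r\le C\sqrt{d_k}\,\{1+\log(1/\tau)\}.$$
Applying Cauchy–Schwarz to each term of (6.7) proves the lemma. ∎
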